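# Knapsack Cover Subject to a Matroid Constraint, One Price at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We are given $n$ items with nonnegative costs and sizes, a demand $D$, and a matroid on the items, accessed through an independence oracle. The task is to find a cheapest independent set of total size at least $D$. Chakaravarthy, Choudhury, Natarajan and Roy obtained a PTAS for this problem by LP rounding. We give a short proof of their theorem directly from the matroid axioms. The algorithm puts a price on each item, lowers the prices in turn, and stops as soon as the greedy set for the weights "size minus price" meets the demand. The proof needs no linear program, optimal Lagrange multiplier, or exchange path between bases.

**Keywords and phrases** Approximation Algorithms, Greedy Algorithms, Matroids, Knapsack Cover

## 1 Introduction

This paper concerns the Knapsack Cover problem with a Matroid constraint (KCM). An instance has a universe $U$ of $n$ items, a cost $c(i)\ge 0$ and a size $s(i)\ge 0$ for each item, a demand $D$, and a matroid $\mathcal M=(U,\mathcal I)$. A set is *feasible* if it is independent and has total size at least $D$. We seek a feasible set of the least possible cost, denoted OPT.

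For example, a buyer may need $D$ units of a good and be allowed to accept at most one offer from each supplier. Accepting a small bargain can then rule out a large offer without which the demand cannot be met. An algorithm must reconcile the covering constraint with the packing constraint, and may violate neither.

We give a new proof of the main theorem of Chakaravarthy et al. [2].

▶ **Theorem 1.** *KCM has a PTAS for arbitrary matroids given by an independence oracle. For every $\epsilon\in(0,1]$, a deterministic algorithm finds a feasible set of cost at most $(1+\epsilon)\mathrm{OPT}$, or correctly reports that no feasible set exists. It takes time $n^{O(1/\epsilon)}$, up to a factor polynomial in the bit length of the input.*

The factor for the bit length is implicit in [2], where linear programs are solved. It can also be removed from the count of arithmetic operations and oracle calls (Proposition 4). For $\epsilon>1$, use the algorithm for $\epsilon=1$.

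## 2 Our Contribution & Techniques

As in earlier proofs, we find a solution that overpays by about one item, and we guess the costliest items of an optimal solution to make that item cheap. The difficulty lies in the first step, for which we know of two earlier methods.

The method of [2] solves an LP with exponentially many constraints. It uncrosses the tight constraints into a chain, deduces that a basic solution has at most two fractional variables, and rounds them.

The more elementary method is that of Ravi and Goemans [13]. Adapted to KCM, it pads independent sets to bases and maximizes $s-\mu c$ for a multiplier $\mu$. The maximizer can change a great deal when $\mu$ changes slightly. If all items are identical and all sets are independent, it jumps from taking no item to taking every item. The method bridges such a jump in three steps:

1. Compute an optimal multiplier exactly.
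2. Show that, at this multiplier, there are maximizers on both sides of the constraint.
3. Join these by a path of single exchanges that passes only through maximizers.

Our proof needs none of these steps, because it prevents the jump. Each item has its own price, and we divide the prices by a number $\alpha>1$, *one at a time* in cyclic order. Two observations then suffice.

- The prices stay proportional to the costs up to a factor $\alpha$. So a greedy set that misses the demand costs at most $\alpha\cdot\mathrm{OPT}$.
- When one price falls, no other item can enter the greedy set. So the first greedy set that meets the demand has only one new item.

The factor $\alpha$ does not add to the loss from guessing, since the two losses are charged to disjoint parts of the optimal solution. We also make the guessed items free instead of forcing them into the solution. This avoids contracting the matroid and adjusting the demand.

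## 3 Related Work

The closest earlier work is that of Ravi and Goemans [13] on constrained spanning trees, which extends to matroid bases (see [7]). We keep their Lagrangian comparison with an optimal solution, and their idea of stopping where a sequence of solutions crosses the constraint. Grandoni and Zenklusen [7] treat several budgets on a matroid by a polyhedral argument, and Shioura [15] treats budgeted maximization of gross substitutes valuations.

Our other ingredients also have precedents. Jain and Vazirani [9] use two nearby multipliers in place of an exact one. Ahmadian, Norouzi-Fard, Svensson and Ward [1] change Lagrangian prices one facility at a time, to obtain a slowly changing sequence of clusterings. Guessing a few dominant items goes back to Sahni [14].

Both parts of Lemma 2 below are classical. Part (a) is the theorem of Rado [12] and Edmonds [6]. Part (b) is the matroid case of the gross substitutes property, which underlies the price adjustment process of Kelso and Crawford [10]; see the survey [11]. Our contribution is the short proof of Theorem 1 obtained by combining these ideas.

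Faster schemes are known, with longer proofs. Hassin and Levin [8] give an efficient PTAS for constrained spanning trees. Doron-Arad, Shachnai and Shmerler [5] extend it to a class of problems that includes KCM, using weighted matroid intersection, parametric search and exchange paths. Doron-Arad, Kulik and Shachnai [4] show that KCM has no FPTAS in the oracle model.

### 3.1 Organization

Section 4 fixes notation and proves the two facts we need about the greedy algorithm. Section 5 proves Theorem 1. Section 6 makes the operation count independent of the input numbers, and Section 7 closes with some questions. None of the proofs relies on a cited result.

## 4 Preliminaries

**Sets and numbers:** Let $U=\{1,\dots,n\}$. We write $A+e$ for $A\cup\{e\}$ and $w(A)$ for $\sum_{i\in A}w(i)$. After clearing denominators, the costs, the sizes and $D$ are nonnegative integers. Their total bit length is $L$.

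**Matroid:** The family $\mathcal I$ of independent sets is nonempty and closed under taking subsets. If $A,B\in\mathcal I$ and $|A|<|B|$, then $A+e\in\mathcal I$ for some $e\in B\setminus A$. Consequently, every maximal independent subset of a set $P$ is a largest one. Deleting items leaves a matroid.

**Greedy set:** Given weights $w:U\to\mathbb R$, scan the items of positive weight from heaviest to lightest, breaking ties by index. Accept an item whenever the accepted set stays independent. Call the result $G(w)$.

▶ **Lemma 2.**

(a) *$G(w)$ is an independent set of maximum weight.*

(b) *If $w'$ agrees with $w$ except that $w'(e)\ge w(e)$, then $G(w')\subseteq G(w)+e$.*

**Proof.** For every initial segment $P$ of the scan, $G(w)\cap P$ is a maximal, and hence a largest, independent subset of $P$.

(a) For $t\ge0$, the set $P_t=\{i:w(i)>t\}$ is an initial segment. So every $I\in\mathcal I$ satisfies
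$$w(I)\le\int_0^\infty|I\cap P_t|\,dt\le\int_0^\infty|G(w)\cap P_t|\,dt=w(G(w)).$$

(b) Let $f\in G(w')$ with $f\ne e$. Then $f$ occurs in both scans. Let $P$ and $P'$ be the sets scanned before $f$ under $w$ and $w'$, respectively. Only $e$ can move, and only forward, so $P\subseteq P'$.

Extend $G(w)\cap P$ to a maximal independent subset $Z$ of $P'$. The independent set $(G(w')\cap P')+f$ has $|Z|+1$ items, so one of them extends $Z$. By maximality of $Z$, that item is $f$. Hence $(G(w)\cap P)+f$ is independent, and $f\in G(w)$. ◀

## 5 KCM with Arbitrary Matroids

The procedure in Figure 1 takes an instance and a number $\alpha>1$. We call each division of a price a *cut*.

```
p(i) ← (s(U)+1)·c(i) for every item i
while G(s − p) has total size less than D do
    if p(U) < 1 then return "infeasible"
    e ← the next item in the cyclic order 1, …, n, 1, …
    p(e) ← p(e)/α
end while
return G(s − p)
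```

**Figure 1** The price-cutting procedure.

Every $n$ cuts divide $p(U)$ by $\alpha$, so the procedure terminates. Any set it returns is feasible.

▶ **Lemma 3.** *Suppose that $O$ is a feasible set and that every item costs at most $b$, where $b\ge 0$. Then the procedure returns a feasible set $S$ with $c(S)\le\alpha\,c(O)+b$.*

**Proof.** At any time, the numbers of cuts received by two items differ by at most one. So at any time there is a $\mu>0$ with
$$\mu\,c(i)\le p(i)\le\alpha\mu\,c(i)\qquad\text{for all }i.\tag{1}$$

Suppose that the current set $A=G(s-p)$ misses the demand. Lemma 2(a) gives $s(A)-p(A)\ge s(O)-p(O)$. Since sizes are integers,
$$p(O)-p(A)\ \ge\ s(O)-s(A)\ \ge\ 1.\tag{2}$$
In particular $p(U)\ge1$, so the procedure does not return "infeasible". Moreover, (1) and (2) give
$$\mu\,c(A)\le p(A)\le p(O)\le\alpha\mu\,c(O),$$
so $c(A)\le\alpha\,c(O)$.

If $S$ is returned before any cut, then $c(S)=0$, because every item of positive cost starts with negative weight. Otherwise, let $e$ be the item cut last, and let $A$ be the greedy set just before that cut. Then $A$ misses the demand, and $S\subseteq A+e$ by Lemma 2(b). Therefore $c(S)\le c(A)+c(e)\le\alpha\,c(O)+b$. ◀

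**Proof (of Theorem 1).** Put $k=\lceil1/\epsilon\rceil$ and $\alpha=1+1/k$. For each $H\subseteq U$ with $|H|\le k$, form a modified instance as follows:

- delete every item outside $H$ that costs more than $c(H)/k$;
- set the costs of the items of $H$ to zero, and call the new costs $c_H$.

Run the procedure on each modified instance. Every returned set is feasible for the original instance. Output the one of least original cost, or report "infeasible" if no set is returned.

Suppose that the instance is feasible, and let $O$ be an optimal solution. Let $H$ consist of its $k$ costliest items, or let $H=O$ if $|O|\le k$. Each item of $O\setminus H$ costs at most $c(H)/k$, so $O$ remains feasible in the modified instance. By Lemma 3 with $b=c(H)/k$, this run returns a set $S$ with
$$
\begin{aligned}
c(S)&\le c(H)+c_H(S)\\
&\le c(H)+\alpha\bigl(c(O)-c(H)\bigr)+\frac{c(H)}{k}\\
&=\alpha\,c(O)\ \le\ (1+\epsilon)\mathrm{OPT}.
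\end{aligned}
$$

There are at most $n^k+1$ choices of $H$. Each run starts with $p(U)\le 2^{O(L)}$, and $\alpha^k\ge2$, so it makes $O(nkL)$ cuts. Each cut requires one greedy scan, on rationals of bit length polynomial in $k$ and $L$. The total time is $n^{O(1/\epsilon)}\cdot\mathrm{poly}(L)$. ◀

## 6 A Strongly Polynomial Variant

The proof of Theorem 1 is complete. We now remove $L$ from the operation count by skipping idle stretches of the procedure. The count of crossings used here is standard for parametric spanning trees (see [3]).

▶ **Proposition 4.** *The guarantee of Theorem 1 can be achieved with $O(n^{\lceil1/\epsilon\rceil+4}\log n)$ arithmetic operations, comparisons and oracle calls, on numbers of bit length polynomial in $L$ and $1/\epsilon$.*

**Proof.** Consider the $n$ functions $\mu\mapsto s(i)-\mu c(i)$ and their pairwise differences. Call $\mu>0$ *critical* if it is a root of a nonconstant one of these. There are at most $n(n+1)/2$ critical values. On an interval containing none of them, the scan does not change, so $G(s-\mu c)$ is constant.

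Group the cuts into *rounds* of $n$. A round turns prices $\mu c$ into $(\mu/\alpha)c$. Start with $\mu$ equal to one plus the largest critical value, or with $\mu=1$ if there is none. Replace the test $p(U)<1$ by the following step, executed before the first cut of each round.

> If $[\mu/\alpha,\mu]$ contains no critical value, find the largest critical value $\lambda<\mu$ and reset $\mu\leftarrow\alpha\lambda$ and $p\leftarrow\mu c$. If there is no such $\lambda$, return "infeasible".

Items of positive cost still start with negative weight. A reset preserves (1). It also preserves the greedy set, since the skipped interval $[\alpha\lambda,\mu]$ contains no critical value. So the cost bound of Lemma 3 holds with the same proof.

If the procedure returns "infeasible", the current set $A$ is the greedy set for every multiplier in $(0,\mu]$. Letting the multiplier tend to zero in Lemma 2(a) gives $s(I)\le s(A)<D$ for all $I\in\mathcal I$. So the answer is correct.

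The intervals $[\mu/\alpha,\mu]$ of the executed rounds have disjoint interiors, and each contains a critical value. Hence there are at most $n(n+1)$ rounds. A round takes $O(n^2\log n)$ operations, including the reset. Multiplying by the $n^k+1$ choices of $H$ gives the stated count. Finally, every multiplier is the initial one or a critical value, times $\alpha^j$ with $|j|=O(n^2)$. This bounds the bit lengths. ◀

## 7 Discussion & Open Problems

Chakaravarthy et al. [2] observed that neither the ordering by cost per unit size nor the ordering by size suffices for KCM, and suggested combining them. The weights $s-p$ do so. As prices fall, items acquire positive weight roughly in order of cost per unit size. Once prices are small, the scan is by size.

The proof uses the matroid only through Lemma 2 and closure under deletion. Part (b) has no analogue for the intersection of two matroids. On an even cycle, raising one edge weight can switch the maximum-weight matching from one perfect matching to the other. Our argument therefore does not address the two-matroid question raised in [2].

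The only step that is exponential in $1/\epsilon$ is the enumeration of $H$. Can price cutting also give a short proof of the efficient PTAS of [5]?

## References

1. S. Ahmadian, A. Norouzi-Fard, O. Svensson, and J. Ward. Better guarantees for k-means and Euclidean k-median by primal-dual algorithms. In *FOCS*, 2017. arXiv:1612.07925.
2. V. T. Chakaravarthy, A. R. Choudhury, S. R. Natarajan, and S. Roy. Knapsack cover subject to a matroid constraint. In *FSTTCS*, pages 275–286, 2013.
3. R. Chandrasekaran. Minimal ratio spanning trees. *Networks*, 7:335–342, 1977.
4. I. Doron-Arad, A. Kulik, and H. Shachnai. Lower bounds for matroid optimization problems with a linear constraint. In *ICALP*, 2024. arXiv:2307.07773.
5. I. Doron-Arad, H. Shachnai, and G. Shmerler. Tight approximation results for matroid optimization with a linear constraint. arXiv:2609.28708, 2026.
6. J. Edmonds. Matroids and the greedy algorithm. *Math. Programming*, 1:127–136, 1971.
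7. F. Grandoni and R. Zenklusen. Optimization with more than one budget. arXiv:1002.2147, 2010.
8. R. Hassin and A. Levin. An efficient polynomial time approximation scheme for the constrained minimum spanning tree problem using matroid intersection. *SIAM J. Comput.*, 33(2):261–268, 2004.
9. K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 48(2):274–296, 2001.
10. A. S. Kelso and V. P. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica*, 50:1483–1504, 1982.
11. R. Paes Leme. Gross substitutability: An algorithmic survey. *Games Econ. Behav.*, 106:294–316, 2017.
12. R. Rado. Note on independence functions. *Proc. London Math. Soc.* (3), 7:300–320, 1957.
13. R. Ravi and M. X. Goemans. The constrained minimum spanning tree problem. In *SWAT*, pages 66–75, 1996.
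14. S. Sahni. Approximate algorithms for the 0/1 knapsack problem. *J. ACM*, 22(1):115–124, 1975.
15. A. Shioura. Polynomial-time approximation schemes for maximizing gross substitutes utility under budget constraints. *Math. Oper. Res.*, 40(1):192–225, 2015.
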